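# A sharp error estimate for Markov chain approximations of minimax control with infinite horizon, for almost every analytic control-affine system and all but finitely many cost levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the deterministic problem of minimizing the largest value of a cost over an infinite horizon. We approximate it by the undiscounted minimax problem on finite Markov chains of Di Marco and González. The dynamics are control-affine, in any dimension, with finitely many (at least two) actions. The cost is a coercive analytic function of the state with isolated critical points, truncated at a fixed height. Let $h$ be the time step and $k$ the mesh size. For each initial state and almost every analytic system, the discrete values converge as $h+k/h\to0$. The error is $O(h+k/h)$, hence $O(\sqrt k)$ for $h=\sqrt k$, unless the optimal cost is one of the finitely many costs of uncontrollable equilibria. This order cannot be improved in the class of schemes considered. The proof rests on a connecting lemma with linear bounds.

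**Key-words:** minimax optimal control, infinite horizon, Markov chain approximation, error estimate, singular arcs.

**AMS Classification:** 49M25, 49K35, 93E20, 93B05

## 1 The approximation problem

Di Marco and González [5] solved the problem of minimizing the expected maximum of a cost on a finite controlled Markov chain. They proposed it as an approximation of a deterministic problem in continuous time, and left convergence open. They expected it to need further hypotheses, such as an attractive state or cycle, or convergence of the finite horizon values. We show that, for costs depending only on the state, almost every analytic system needs no such hypothesis.

For a finite horizon, an error of order $\sqrt k$ is obtained in [6]. For an infinite horizon the value function is much less regular (see [7]). Convergence is known for discounted problems [12]. For the related viability kernel, set-valued schemes converge [17], and rates are known when a shadowing or robustness property is assumed (see [10, 15]). Here the robustness is proved.

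In the following sections we enclose both values between two deterministic bounds, we compare these bounds after a small change of the system, and we average over systems.

### Description of the problem

Let $m\ge1$, and let $A\subset\mathbb R^m$ be a finite set whose convex hull $\Delta$ has $0$ in its interior. A *system* is a family $g=(g_0,\dots,g_m)$ of $C^1$ vector fields on $\mathbb R^d$. Its dynamics are

$$\dot y=g(y,\alpha)=g_0(y)+B(y)\alpha,\qquad B=(g_1,\dots,g_m).\tag{1}$$

Switching among any $m+1$ vector fields has this form, with $\Delta$ a simplex. No relation between $m$ and $d$ is assumed.

The cost $f:\mathbb R^d\to[0,\infty)$ is locally Lipschitz and tends to infinity at infinity. Trajectories are stopped when they leave $\Omega=\{f<1\}$, and we put $\bar f=\min(f,1)$. The height $1$ is only a normalization. The optimal cost is

$$u(x)=\inf\Big\{\sup_{t\ge0}\bar f(y(t)):\ y(0)=x,\ \alpha(\cdot)\text{ measurable with values in }A\Big\}.\tag{2}$$

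An *$(h,k)$-scheme* is a controlled Markov chain $Y$ on a finite set of nodes of $\mathbb R^d$. Nodes outside $\Omega$ are absorbing, and for nodes $i\in\Omega$,

$$p_{i,j}(a)>0\ \Longrightarrow\ |j-i-h\,g(i,a)|\le k.\tag{3}$$

The usual example is an Euler step followed by linear interpolation on a mesh of size $k$. The discrete value, which the algorithms of [5] compute, is

$$u_{h,k}(i)=\min\ \mathbb E\Big\{\max_{n\ge0}\bar f(Y_n)\ \Big|\ Y_0=i\Big\},\tag{4}$$

where the minimum is over non-anticipative policies.

Let $e_\delta(g,x)$ be the supremum of $|u_{h,k}(i)-u(x)|$ over all schemes with $h+k/h\le\delta$ and all nodes with $|i-x|\le\delta$. Probabilities and expectations involving $e_\delta$ are understood as outer ones.

An *equilibrium* is a pair $(y,a)\in\mathbb R^d\times\Delta$ with $g(y,a)=0$. It is *uncontrollable* if $(D_yg(y,a),B(y))$ fails the Kalman rank condition.

**Theorem 1.1** *Let $f$ be real analytic with isolated critical points. Let*

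$$g(y)=g^*(y)+\sum_{\nu}\xi_\nu\,y^\nu,$$

*where $g^*$ is any real analytic system and $\nu$ runs over all multi-indices. Assume that the $\xi_\nu\in\mathbb R^{d\times(m+1)}$ are independent and have densities, and that almost surely the series converges absolutely everywhere. Then, for every $x$, the following hold almost surely.*

1. *$e_\delta(g,x)\to0$ as $\delta\to0$.*
2. *The set $\Sigma(g)$ of values in $[0,1]$ taken by $f$ at uncontrollable equilibria is finite.*
3. *If $u(x)\notin\Sigma(g)$, then $e_\delta(g,x)=O(\delta)$.*

The random term may be arbitrarily small on any given ball. This meaning of "almost every" is in the spirit of [11].

The second result needs no analyticity. It uses the critical levels of Definition 3.1. In the setting of Theorem 1.1, almost surely they all belong to $\Sigma(g)$.

**Theorem 1.2** *Let $g$ be a $C^1$ system with no critical level in $[0,1]$. There are a degree $D$ and constants $C,r_0>0$ with the following property. Let $0<r\le r_0$, and let $P$ be a polynomial system of degree at most $D$ whose coefficient vector is uniform in the ball of radius $r$. Then, for all $x$ and all $\delta,\lambda>0$,*

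$$\mathbb E\,e_\delta(g+P,x)\le\frac{C\delta}{r},\qquad \mathbb P\Big\{\sup_{\delta>0}\frac{e_\delta(g+P,x)}{\delta}>\lambda\Big\}\le\frac{C}{r\lambda}.$$

## 2 Conversion to a deterministic problem

### 2.1 Arcs, routes and tubes

Fix a closed ball $K$ containing $\{f\le2\}$ in its interior. Systems and vector fields carry the $C^1(K)$ norm.

For $c\le2$, an *arc of $(g,c)$* is a solution $\sigma$ of (1) on a compact interval of positive length, with a measurable control in $\Delta$ and with $f(\sigma)\le c$. We regard the system, the level $c$ and the control as part of the arc. A *unit arc* is defined on $[0,1]$.

Arcs on a given interval converge when their systems, levels and origins converge and their controls converge weakly\*. This topology is metrizable. Since (1) is affine in $\alpha$, the trajectories and the fundamental matrices of the linearized equations then converge uniformly. The arcs on a given interval whose $(g,c)$ lies in a given compact set form a compact set.

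**Definition 2.1** A *$\delta$-route* from $x$ at level $c$ is an infinite sequence of unit arcs $\sigma_0,\sigma_1,\dots$ of $(g,c)$ such that

$$|\sigma_0(0)-x|\le\delta,\qquad|\sigma_{l+1}(0)-\sigma_l(1)|\le\delta .$$

A *$\delta$-tube* from $x$ at level $c$ is an infinite sequence of compact sets $X_0\ni x,X_1,\dots\subset K$ and of times $T_l\in[1,3]$ with this property: every point within distance $\delta$ of $X_l$ is joined to $X_{l+1}$ by an arc of $(g,c)$ of duration $T_l$.

Let $u^-_\delta(g,x)$ be the least $c\in[0,1]$ for which a $\delta$-route exists, and $u^+_\delta(g,x)$ the least for which a $\delta$-tube exists. Each is set equal to $1$ if there is no such $c$.

Both existence conditions are closed in $(g,x,c)$. This follows from compactness of arcs, Hausdorff compactness of the sets $X_l$, and a diagonal argument. So the minima exist, and $u^\pm_\delta$ are lower semicontinuous in $(g,x)$. A tube yields a route, so $u^-_\delta\le u^+_\delta$. Moreover, $u_\delta^-$ is non-increasing in $\delta$ and $u_\delta^+$ is non-decreasing.

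### 2.2 Comparison with the chain

**Proposition 2.1** *There is a constant $L$, uniform on bounded sets of systems, such that if $h+k/h\le\delta/L$ and $|i-x|\le\delta/L$, then*

$$u(x),\ u_{h,k}(i)\ \in\ [\,u^-_\delta(g,x)-\delta,\ u^+_\delta(g,x)+\delta\,].$$

**Proof.** We may assume $\delta<1$, so that $h+k/h$ is small. Consider a path of the chain during a time at most $3$, before it is stopped, and let $\alpha_h$ be its piecewise constant control. Let $\eta$ bound the partial sums of the errors $Y_{n+1}-Y_n-hg(Y_n,a_n)$. By (3) we can take $\eta=3k/h$.

Let $y$ solve (1) with a control $\alpha$ such that $\int_0^t(\alpha-\alpha_h)=O(h)$ uniformly in $t$. Integration by parts gives $\int_0^tB(y)(\alpha-\alpha_h)=O(h)$. Gronwall's lemma then gives

$$|Y_n-y(nh)|=O\big(|Y_0-y(0)|+h+\eta\big).\tag{5}$$

*Lower bounds.* A trajectory is a route, so $u^-_\delta\le u$. If $u_{h,k}(i)<1$, some path of the optimally controlled chain has maximal cost at most $u_{h,k}(i)$. This path is never stopped. Restart (1) from the path at each integer time, with the control $\alpha_h$. By (5), for $L$ large, we get a $\delta$-route at level $u_{h,k}(i)+\delta$.

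*Upper bounds.* Any control $\alpha=\sum_{a\in A}\lambda_a(t)a$, with convex weights $\lambda_a$, admits an $\alpha_h$ as above. We use the rounding rule of [16]: at step $n$, choose the action with the largest deficit

$$\int_0^{(n+1)h}\lambda_a\,dt-h\,\#\{j<n:a_j=a\}.$$

After each choice the deficits are at least $-h$ and have sum zero. So they are all $O(h)$.

Take a $\delta$-tube at a level $c<1-\delta$. When the chain is within $\delta$ of $X_l$, choose an arc from its position to $X_{l+1}$, and apply the rounded control for $\lfloor T_l/h\rfloor$ steps. By (5), every path keeps $f\le c+\delta$ and ends within $\delta$ of $X_{l+1}$. Hence $u_{h,k}(i)\le c+\delta$.

The exact flow satisfies the inequality in (3) with $k=O(h^2)$. The same policy with a very small $h$ therefore gives $u(x)\le c+\delta$. □

It remains to estimate $u^+_\delta-u^-_\delta$.

## 3 Corrections along an arc

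### 3.1 Critical levels

A *multiplier* of an arc $\sigma$ on $[0,T]$, with control $\alpha$, is a row vector function $p$ such that

$$\dot p=-p\,D_yg(\sigma,\alpha),\qquad p\,B(\sigma)\equiv0 .$$

The final values $p(T)$ are exactly the covectors that annihilate the range of the derivative of the endpoint with respect to the control. The arc is *singular* if it has a nonzero multiplier, and *regular* otherwise.

**Definition 3.1** A level $c\in[0,1]$ is *noncritical* for $g$ if every singular arc $\sigma$ of $(g,c)$ satisfies the following:

- its multipliers form a line;
- $\alpha(t)\in\operatorname{int}\Delta$ for almost every $t$;
- $f(\sigma(t))<c$ for almost every $t$.

Otherwise $c$ is *critical*.

### 3.2 Absorption of perturbations

A *perturbation* is a triple $q=(v,w,W)$, where $v,w\in\mathbb R^d$ and $W$ is a $C^1$ vector field. For a multiplier $p$ of an arc $\sigma$ on $[t_0,t_1]$, put

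$$\ell_p(q)=p(t_1)w-p(t_0)v-\int_{t_0}^{t_1}p\,W(\sigma)\,dt .\tag{6}$$

**Definition 3.2** The arc $\sigma$ *absorbs* $q$ if there are $M\ge0$, $s_0>0$, and neighbourhoods of $\sigma$ and of $q$, with the following property. Take an arc $\sigma'$ of some $(g',c')$ and a triple $(v',w',W')$ in these neighbourhoods, and $0<s\le s_0$. Then some solution on $[t_0,t_1]$ of

$$\dot y=g'(y,\beta)+sW'(y),\qquad\beta(t)\in(1+Ms)\Delta,\qquad f(y)\le c'+Ms\tag{7}$$

joins $\sigma'(t_0)+sv'$ to $\sigma'(t_1)+sw'$.

If $M=0$ is possible, $\sigma$ absorbs $q$ *without loss*. The arc is *free* if it absorbs $0$.

Absorption is an open condition on $(\sigma,q)$. It is preserved when $q$ is multiplied by a positive number. Hence a free arc absorbs every $q$.

Below we apply the implicit function theorem to maps that are $C^1$ in finitely many real variables. These maps and their derivatives depend continuously on the remaining data, by the convergence recalled in §2.1.

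**Lemma 3.1** *Let $\sigma$ be an arc on $[0,T]$ at a level $c\le1$.*

1. *If $\sigma|_{[0,t]}$ absorbs $(v,z,W)$ and $\sigma|_{[t,T]}$ absorbs $(z,w,W)$, then $\sigma$ absorbs $(v,w,W)$.*
2. *Let $p$ be a multiplier. If a subarc absorbs every perturbation with $\ell_p>0$, then so does $\sigma$.*
3. *If $\sigma$ is regular, it is free.*

**Proof.** The first property follows by concatenation.

For the second, let the subarc be defined on $[t_0,t_1]$, and let $\ell_p(v,w,W)>0$ on $[0,T]$. Solve the differential equation in (7) with the control of $\sigma'$, forward from $\sigma'(0)+sv'$ up to $t_0$, and backward from $\sigma'(T)+sw'$ down to $t_1$. As $(\sigma',q',s)\to(\sigma,q,0)$, the quotient $(y-\sigma')/s$ converges uniformly on these two intervals to a solution of

$$\dot\zeta=D_yg(\sigma,\alpha)\,\zeta+W(\sigma).$$

Since $(p\zeta)^{\boldsymbol\cdot}=pW(\sigma)$, the triple $(\zeta(t_0),\zeta(t_1),W)$ has the same positive value of $\ell_p$. The subarc absorbs it. On the two outer intervals, $f$ increases by $O(s)$.

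For the third, choose bounded variations $\phi_1,\dots,\phi_d$ of the control whose images under the endpoint derivative form a basis. The implicit function theorem gives a control $\alpha'+\sum z_j\phi_j$ with the required endpoints and with $z=O(s)$. It takes values in $(1+O(s))\Delta$ because $0\in\operatorname{int}\Delta$. The trajectory moves by $O(s)$. □

In the rest of this section, $c$ is a noncritical level of $g$. We first show that a singular arc can be corrected on one side.

**Lemma 3.2** *Let $\sigma$ be a singular arc of $(g,c)$ on $[0,T]$, with $f(\sigma)<c$ throughout. It has a multiplier $p\ne0$ such that every $q$ with $\ell_p(q)>0$ is absorbed without loss.*

**Proof.** Take a multiplier $p\neq0$ and a vector $b$ with $p(T)b=1$. The range of the endpoint derivative is $\ker p(T)$. Choose bounded variations $\phi=(\phi_1,\dots,\phi_{d-1})$ whose images form a basis of this range.

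Since $\alpha\in\operatorname{int}\Delta$ almost everywhere, we can make the $\phi_j$ vanish near $t=0$ and wherever $\alpha$ is close to $\partial\Delta$. For a small $\eta>0$, the convex set

$$\mathcal D=\{\gamma\in L^\infty:\ \gamma+z\cdot\phi\text{ has values in }\Delta\text{ whenever }|z|\le\eta\}$$

then contains $\alpha$ and a neighbourhood of $0$ in $L^\infty$.

*Reduction to one equation.* Let $E(g'',x_0,\gamma)$ be the endpoint map. For $(g'',x_0,x_1,\gamma)$ near $(g,\sigma(0),\sigma(T),\alpha)$, with $\gamma$ valued in $\Delta$, the equation

$$E(g'',x_0,\gamma+z\cdot\phi)=x_1+\xi b\tag{8}$$

has a unique small solution $(z,\xi)\in\mathbb R^{d-1}\times\mathbb R$.

We take a product neighbourhood whose last factor $\mathcal U$ is convex and relatively weakly\* open. We shrink it so that two conditions hold.

- Along all the resulting trajectories, $f$ stays below a fixed number less than $c$.
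- The derivative of $z$ in any direction $\gamma_1-\gamma_2$, with $\gamma_1,\gamma_2\in\mathcal U$, has norm at most $\eta/2$.

The second condition can be met because the endpoint derivative is an integral operator, whose kernel converges uniformly as the data converge, while $\gamma_1-\gamma_2$ tends weakly\* to $0$.

*Choice of the side.* Keep $(g'',x_0,x_1)=(g,\sigma(0),\sigma(T))$. We claim that $\xi(\gamma)\ne0$ for some $\gamma\in\mathcal D\cap\mathcal U$.

Replace $\alpha$ by a vertex of $\Delta$ on a very short initial interval. This gives $\gamma_0\in\mathcal D\cap\mathcal U$, with $|z(\gamma_0)|\le\eta/2$. The control $\gamma_0+z(\gamma_0)\cdot\phi$ defines an arc of $(g,c)$. This arc is regular, because its control lies in $\partial\Delta$ on an interval.

Suppose that $\xi$ vanishes on $\mathcal D\cap\mathcal U$. Differentiate (8) at $\gamma_0$ in the directions $\mathcal D-\gamma_0$, which span $L^\infty$. We find that the range of the endpoint derivative of this regular arc is spanned by the images of the $d-1$ functions $\phi_j$. This is impossible, and the claim follows.

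Fix such a $\gamma$. After changing the signs of $p$ and $b$ if necessary, $\xi(\gamma)>0$.

*Absorption.* Let $\ell_p(q)>0$. For $\vartheta\in[0,1]$, apply (8) to the system $g'$ with $sW'$ added to its drift, and to

$$x_0=\sigma'(0)+sv',\qquad x_1=\sigma'(T)+sw',\qquad\gamma_\vartheta=(1-\vartheta)\alpha'+\vartheta\gamma .$$

Denote the solution by $z(\vartheta,s),\xi(\vartheta,s)$. Both vanish at $(0,0)$, and $|z|\le\eta\vartheta/2+M_1s$ with a uniform $M_1$.

Put $M_2=2M_1/\eta$. For $\vartheta\ge M_2s$ we have $|z|\le\eta\vartheta$. The control

$$\gamma_\vartheta+z\cdot\phi=(1-\vartheta)\alpha'+\vartheta\,(\gamma+\vartheta^{-1}z\cdot\phi)$$

then has values in $\Delta$.

Differentiate (8) and multiply by $p(T)$. At $(\sigma',q',\vartheta,s)=(\sigma,q,0,0)$ this gives

$$\partial_\vartheta\xi=0,\qquad\partial_s\xi=-\ell_p(q)<0.$$

By continuity of these derivatives, $\xi(M_2s,s)<0$ for all nearby data and all small $s>0$. By continuity of $\xi$, we also have $\xi(1,s)>0$. So $\xi$ vanishes at some $\vartheta\in[M_2s,1]$. This gives the required solution with $M=0$. □

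### 3.3 Orientation and crossing

Let $\mathcal R$ be the set of unit arcs of $(g,c)$ that are not free. It is compact, and its elements are singular.

**Lemma 3.3** *Each $\sigma\in\mathcal R$ has a multiplier $p_\sigma$, with $|p_\sigma(0)|=1$, such that:*

1. *every subarc absorbs all perturbations with $\ell_{p_\sigma}>0$;*
2. *subarcs of length less than $1/3$ contained in $\{f<c\}$ do so without loss;*
3. *$p_\sigma$ depends continuously on $\sigma$, in the uniform norm.*

**Proof.** Let $\pm p$ be the two normalized multipliers. Their restrictions span the multipliers of each subarc. So Lemma 3.2 assigns a sign to each subarc of the kind described in item 2.

Suppose that two disjoint such subarcs receive opposite signs, say $p$ for the earlier one. Take a time $t$ between them and a vector $w$ with $p(t)w>0$. By Lemma 3.1(2), $\sigma|_{[0,t]}$ absorbs $(0,w,0)$ and $\sigma|_{[t,1]}$ absorbs $(w,0,0)$. Then $\sigma$ is free, a contradiction.

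The set $\{t:f(\sigma(t))<c\}$ is open and dense. Hence, given two such subarcs, there is a third disjoint from both. All signs therefore agree. This defines $p_\sigma$ and proves item 2. Item 1 follows from Lemma 3.1(2).

If item 3 fails, there are $\sigma_n\to\sigma$ in $\mathcal R$ with $p_{\sigma_n}\to-p_\sigma$. Take $w$ with $p_\sigma(1/2)w>0$. For large $n$, the first half of $\sigma_n$ absorbs $(0,w,0)$ by openness. Its second half absorbs $(w,0,0)$ by item 1. So $\sigma_n$ is free, a contradiction. □

Put $n_\sigma(t)=p_\sigma(t)/|p_\sigma(t)|$. When two arcs meet with different normals, we can pass from one to the other. This parallels the crossing argument in Mather's graph theorem [14].

**Lemma 3.4** *Let $\sigma,\tilde\sigma\in\mathcal R$ and $t,\tilde t\in(0,1)$ satisfy*

$$\sigma(t)=\tilde\sigma(\tilde t)=y_*,\qquad f(y_*)<c,\qquad n_\sigma(t)\ne n_{\tilde\sigma}(\tilde t).$$

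*There are neighbourhoods of $\sigma$ and $\tilde\sigma$, and for each vector field $W$ there are constants $M,s_0>0$, with the following property. Let $\sigma',\tilde\sigma'$ be arcs of the same $(g',c')$ in these neighbourhoods, let $|v|\le1$, and let $0<s\le s_0$. Then a solution of (7) with $W'=W$, of duration $t+1-\tilde t$, joins $\sigma'(0)+sv$ to $\tilde\sigma'(1)$.*

**Proof.** Choose $w$ with $n_\sigma(t)w>0>n_{\tilde\sigma}(\tilde t)w$. For a small $\varepsilon$, the subarc $\sigma|_{[t-\varepsilon,t]}$ absorbs $(0,w,0)$ without loss, and $\tilde\sigma|_{[\tilde t,\tilde t+\varepsilon]}$ absorbs $(w,0,0)$ without loss. Fix a value $s_1>0$ that is allowed for both.

Let $(g'',c',y_0)$ be close to $(g,c,\sigma(t-\varepsilon))$. The control of the first subarc, used for $g''$ from $y_0$, gives a nearby arc of $(g'',c')$. Its endpoint is $y_*+s_1w-s_1w'$, with $w'$ close to $w$. By absorption, an arc of $(g'',c')$ joins $y_0$ to $y_*+s_1w$ in time $\varepsilon$.

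In the same way, an arc of $(g'',c')$ joins $y_*+s_1w$ in time $\varepsilon$ to any point $y_1$ close to $\tilde\sigma(\tilde t+\varepsilon)$. The tolerance allowed for $(g'',c',y_0,y_1)$ does not depend on $W$. Choose the neighbourhoods of $\sigma$ and $\tilde\sigma$ so that they use at most half of it.

Now let $g''$ be $g'$ with $sW$ added to its drift. Follow the control of $\sigma'$ from $\sigma'(0)+sv$ up to time $t-\varepsilon$. Follow the control of $\tilde\sigma'$ backward from $\tilde\sigma'(1)$ down to time $\tilde t+\varepsilon$. These pieces differ from the original ones by $O(s)$. For small $s$, their loose ends can be joined as above. □

## 4 Estimate of the error

Throughout this section, $I\subset[0,1]$ is a compact interval of noncritical levels of $g$.

### 4.1 From routes to tubes

The next result is a connecting lemma with linear bounds. Shortcuts in pseudo-orbits are used in the $C^1$ connecting lemma of Bonatti and Crovisier [1]. A push across a field of hyperplanes is used in the closing lemma of Gan and Shi [9]. Here we need both ideas, with only finitely many directions of perturbation.

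**Theorem 4.1** *There are nonzero polynomial systems $V_1,\dots,V_J$, a constant $C\ge1$, and an open ball $\mathcal N$ about $g$ with the following property. Suppose that $g'\in\mathcal N$ has a $\delta$-route from a point $x$ at a level $c\in I$. Then there is an index $j$ such that, for every $s\in[C\delta,1/C]$, the system $g'+sV_j$ has an $(s/C)$-tube from $x$ at level $c+Cs$.*

**Proof.** Enumerate the nonzero polynomial vector fields with rational coefficients as $W_1,W_2,\dots$. We first prove that the following statement holds for some $n$.

> $(*_n)$ Suppose that $\|g'-g\|\le1/n$ and that $g'$ has a $\delta$-route from $x$ at a level $c'\in I$. Then there is $j\le n$ such that, for every $s\in[n\delta,1/n]$, there are points $x_0=x,x_1,\dots$ and times $T_l\in[1,3]$ with this property: every point within $s/n$ of $x_l$ is joined to $x_{l+1}$ in time $T_l$ by a solution of (7) with $W'=W_j$ and $M=n$.

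Suppose that $(*_n)$ fails for every $n$. Let $g^n,c_n,\delta_n,x^n$ and the route $(\sigma^n_l)_l$ be a counterexample. We pass to subsequences without relabelling, and assume $c_n\to c\in I$. We apply Section 3 to $(g,c)$.

*Step 1: the useful times.* For $\sigma\in\mathcal R$ put

$$\Theta_\sigma=\{t\in[\tau,1-\tau]:f(\sigma(t))\le c-\tau\}.$$

As $\tau\to0$, the measure of $\Theta_\sigma$ tends to $1$ uniformly on $\mathcal R$. Otherwise a limit arc in $\mathcal R$ would spend positive time in $\{f=c\}$. The norms $|p_\sigma(t)|$ are uniformly bounded above and away from zero. So we can fix $\tau\in(0,1/2)$ and $\kappa_0>0$ such that

$$\frac12\int_{\Theta_\sigma}|p_\sigma|\,dt-\int_{[0,1]\setminus\Theta_\sigma}|p_\sigma|\,dt\ \ge\ \kappa_0\qquad(\sigma\in\mathcal R).\tag{9}$$

*Step 2: exchanges.* Call $(\sigma,\tilde\sigma)\in\mathcal R^2$ a *conflict* if there are $t\in\Theta_\sigma$ and $\tilde t\in\Theta_{\tilde\sigma}$ with

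$$\sigma(t)=\tilde\sigma(\tilde t),\qquad n_\sigma(t)\cdot n_{\tilde\sigma}(\tilde t)\le\tfrac12 .$$

The conflicts form a compact symmetric set. Cover it by finitely many products of open neighbourhoods given by Lemma 3.4, and let $\mathcal O$ be their union.

For fixed $n$, call $\{l,l'\}$ *exchangeable* if both $(\sigma^n_l,\sigma^n_{l'})$ and $(\sigma^n_{l'},\sigma^n_l)$ lie in $\mathcal O$. We allow $l=l'$. Choose a maximal family of disjoint exchangeable sets. Let $\pi_n$ swap the indices in each chosen set and fix all other indices.

Let $\Gamma_n$ be the closure of the set of arcs whose index lies in no chosen set. Along a subsequence, $\Gamma_n$ converges in the Hausdorff sense to a compact set $\Gamma$ of arcs of $(g,c)$, possibly empty.

The set $\Gamma\times\Gamma$ contains no conflict. Indeed, arcs approximating a conflict would give a further exchangeable set, contrary to maximality.

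*Step 3: one direction for the remaining arcs.* The set

$$Z=\{(\sigma(t),n_\sigma(t)):\ \sigma\in\Gamma\cap\mathcal R,\ t\in\Theta_\sigma\}$$

is compact. Any two of its normals at the same point have scalar product greater than $1/2$.

Choose one normal at each base point. By compactness, it has scalar product greater than $1/2$ with every normal of $Z$ at nearby points. A partition of unity, applied to the opposites of the chosen normals, gives a continuous vector field $W$ such that

$$|W|\le1,\qquad n_\sigma(t)\,W(\sigma(t))\le-\tfrac12\quad(\sigma\in\Gamma\cap\mathcal R,\ t\in\Theta_\sigma).$$

By (9), $\ell_{p_\sigma}(0,0,W)\ge\kappa_0$ on $\Gamma\cap\mathcal R$. Choose $W_j$ so close to $W$, uniformly on $K$, that these numbers stay positive. Then every arc of $\Gamma$ absorbs $(0,0,W_j)$, either because it is free or by Lemma 3.3.

*Step 4: the contradiction.* Take a finite cover of $\Gamma$ by neighbourhoods from Definition 3.2, and use Lemma 3.4 for the chosen sets. We obtain constants $M,s_0,\kappa>0$ with the following property. For all large $n$, all $l$ and all $0<s\le s_0$, every point within $\kappa s$ of $\sigma^n_l(0)$ is joined to $\sigma^n_{\pi_n(l)}(1)$ by a solution of (7), with data $g^n,c_n,W_j$. The duration lies in $[2\tau,2]$ and depends only on $n$ and $l$.

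Put $y_0=x^n$ and $y_{l+1}=\sigma^n_l(1)$. If $s\ge n\delta_n$, every point within $s/n$ of $y_l$ is within $2s/n$ of $\sigma^n_l(0)$.

Follow the map $l\mapsto\pi_n(l)+1$ from $l=0$. Group consecutive steps so that their total durations lie in $[1,3]$. For large $n$, this gives the conclusion of $(*_n)$ for our route, with the index $j$ and for all $s\in[n\delta_n,1/n]$. This is a contradiction.

*Step 5: return to controls in $\Delta$.* Fix $n$ for which $(*_n)$ holds. Put $J=n$ and $C=2n$. Choose polynomial fields $Q_i$ with $|Q_i-g_i|\le\varepsilon$ on $K$, and set

$$V_j=(W_j,nQ_1,\dots,nQ_m).$$

Let $\mathcal N$ have radius $\min(\varepsilon,1/n)$.

If $\beta$ is a control given by $(*_n)$, then $\beta/(1+ns)$ has values in $\Delta$, and

$$(g'+sV_j)\Big(y,\frac{\beta}{1+ns}\Big)=g'(y,\beta)+sW_j(y)+\frac{ns}{1+ns}\sum_{i=1}^m\beta_i\,(Q_i-g'_i)(y).$$

By Gronwall's lemma, the last term moves the trajectory by $O(\varepsilon s)$, with a constant independent of $\varepsilon$. Take $\varepsilon$ so small that the displacement is at most $s/C$ and changes $f$ by at most $ns$. The closed balls of radius $s/C$ about the points $x_l$ then form the required tube. □

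### 4.2 Averaging over systems

Fix $x$. Let $U^\pm_\delta(g')$ be the point of $I$ nearest to $u^\pm_\delta(g',x)$, and put

$$G_\delta=U^+_\delta-U^-_\delta\in[0,1].$$

This gap is non-decreasing in $\delta$. Let $E_{j,\delta}$ be the set of $g'\in\mathcal N$ such that

$$U^+_{s/C}(g'+sV_j)\le U^-_\delta(g')+Cs\qquad\text{for all }s\in[C\delta,1/C].\tag{10}$$

These sets are Borel, since a supremum of lower semicontinuous functions is lower semicontinuous. For each $\delta$ they cover $\mathcal N$. Indeed, if $U_\delta^-<\max I$, there is a route at level $U^-_\delta$ and Theorem 4.1 applies. Otherwise (10) is trivial.

Define

$$G^*_j=\sup_{\delta\in2^{\mathbb Z}}\ \mathbf 1_{E_{j,\delta}}\,G_\delta/\delta .$$

By monotonicity, on $\mathcal N$ we have

$$\sup_{\delta>0}G_\delta/\delta\le2\max_jG_j^* .\tag{11}$$

Colonius and Kliemann [4] use monotonicity in the control range to exclude exceptional parameters. Inequality (10) plays a similar part here, with a rate.

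**Proposition 4.1** *On every segment $g^t=g'+tV_j$, $0\le t\le1/C$, we have*

$$\int\mathbf 1_{E_{j,\delta}}(g^t)\,G_\delta(g^t)\,dt\le2C\delta,\qquad\big|\{t:G^*_j(g^t)>\lambda\}\big|\le\frac{20C}{\lambda}.$$

**Proof.** Suppose that $t_1<\dots<t_N$, that $g^{t_i}\in E_{j,\delta_i}$, and that $t_{i+1}-t_i\ge C\max(\delta_i,\delta_{i+1})$. By (10),

$$U^+_{\delta_{i+1}}(g^{t_{i+1}})\le U^-_{\delta_i}(g^{t_i})+C(t_{i+1}-t_i).$$

Summing, we get

$$\sum_iG_{\delta_i}(g^{t_i})\le U^+_{\delta_1}(g^{t_1})-U^-_{\delta_N}(g^{t_N})+C(t_N-t_1)\le2.\tag{12}$$

Apply (12) to the points of $E_{j,\delta}$ in an arithmetic progression of step $C\delta$. Integration over the origin of the progression gives the first inequality.

Each $t$ in the second set has a scale $\delta<1/\lambda$ with $g^t\in E_{j,\delta}$ and $G_\delta(g^t)>\lambda\delta$. Vitali's covering lemma selects disjoint intervals $[t_i-C\delta_i,t_i+C\delta_i]$ whose fivefold enlargements cover that set. By (12), $\sum\delta_i\le2/\lambda$. The second inequality follows. □

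**Proof of Theorem 1.2.** Take $I=[0,1]$, and let $D$ bound the degrees of the $V_j$. For small $r$, all the systems $g+P$ lie in $\mathcal N$. Moreover, each chord of the ball in the direction $V_j$ lies in one of the segments above.

The volume of a hyperplane projection of the ball, divided by the volume of the ball, is $O(1/r)$. Fubini's theorem, Proposition 4.1 and (11) therefore give

$$\mathbb E\,G_\delta=O(\delta/r),\qquad\mathbb P\Big\{\sup_\delta G_\delta/\delta>\lambda\Big\}=O\big(1/(r\lambda)\big).$$

The constants do not depend on $x$. Finally, $e_\delta\le G_{L\delta}+2L\delta$ by Proposition 2.1. □

## 5 The estimate for almost every system

### 5.1 Characterization of the critical levels

Generic uniqueness of the multiplier of a nonconstant singular arc, up to a factor, is due to Bonnard and Kupka [2] and to Chitour, Jean and Trélat [3]. We need a version that holds almost everywhere in the coefficients. It must also cover the two constraints and the times at which the arc is at rest.

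Put $N=3d+1$.

**Proposition 5.1** *Let $g^*$ and $f$ be real analytic, and let the critical points of $f$ be isolated. For almost every polynomial system $P$ of degree at most $N$, the system $g=g^*+P$ has finitely many uncontrollable equilibria in $K\times\Delta$, and all its critical levels belong to $\Sigma(g)$.*

We use two standard tools.

- *Parametric transversality.* Consider smooth equations $\Psi(P,\zeta)=0$, with $\partial_P\Psi$ onto at every solution. For almost every $P$, the map $\partial_\zeta\Psi$ is onto at every solution. Hence there is no solution if the equations outnumber the unknowns $\zeta$, and solutions are isolated if the two numbers are equal.
- *Globally subanalytic sets* (see [8]). This class includes the subsets of a closed ball given by finitely many analytic equations and inequalities. It is stable under Boolean operations, projections, and taking tangent bundles. Each such set is a finite union of analytic submanifolds in the class. A subset in the class that has full dimension in such a manifold has relative interior. Each relation in the class has a piecewise analytic selection.

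**Proof.** *Step 1: moving arcs with smooth controls.* We show that, for almost every $P$, no solution of (1) with a smooth control and $\dot y(0)\ne0$ has any of the following:

- (a) two independent multipliers;
- (b) a nonzero multiplier and a control in a fixed facet of $\Delta$;
- (c) a nonzero multiplier, with $f(y)$ constant and $df(y(0))\ne0$.

Let $\Pi$ be the $r\times d$ matrix of these multipliers, where $r=2$ in case (a) and $r=1$ otherwise. As unknowns, take $y(0)$, the matrix $\Pi(0)$ of rank $r$, and the Taylor polynomial of $\alpha$ of degree less than $N$. Define $y(t)$ and $\Pi(t)$ from them by (1) and the adjoint equation.

As equations, take the vanishing of the Taylor coefficients of $\Pi B(y)$ of orders $0,\dots,N-1$. In case (c), add those of $f(y)$ of orders $1,\dots,N$. The counts are as follows.

| case | unknowns | equations |
|---|---|---|
| (a) | $3d+mN$ | $2mN$ |
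| (b) | $2d+(m-1)N$ | $mN$ |
| (c) | $2d+mN$ | $(m+1)N$ |

In each case the equations outnumber the unknowns. It remains to check that $\partial_P\Psi$ is onto. Only the $N$-jet of $g$ at $y(0)$ matters, so we may use arbitrary smooth variations of $g$.

Since $\dot y(0)\ne0$, there is a smooth local function $\theta$ with $\theta(y(t))=t$. For $0\le j<N$ and arbitrary vectors $w_i$, take

$$\delta g_i=\theta^jw_i\quad(1\le i\le m),\qquad\delta g_0=-\sum_i\alpha_i(\theta)\,\theta^jw_i .$$

This variation leaves $y(t)$ unchanged. It changes $D_yg(y(t),\alpha(t))$ by $O(t^j)$, and hence $\Pi$ by $O(t^{j+1})$. So $\Pi g_i(y)$ changes by $t^j\Pi(0)w_i+O(t^{j+1})$. The resulting map onto the Taylor coefficients of $\Pi B$ is triangular and surjective.

In case (c), use also $\delta g_0=\theta^jw$ alone. It changes $f(y(t))$ by $t^{j+1}df(y(0))w/(j+1)+O(t^{j+2})$. This gives the remaining coefficients.

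*Step 2: moving arcs with measurable controls.* Consider an arc with $r$ independent multipliers. The curve $z=(y,\Pi)$ solves an analytic equation $\dot z=F(z,\alpha)$. Let $S$ be the set of $(z,a)$, with $z$ in a large ball and $a\in\Delta$, such that

$$\operatorname{rank}\Pi=r,\qquad\Pi B(y)=0,\qquad g(y,a)\ne0,$$

together with one of these conditions:

- (a) $r=2$;
- (b) $a$ lies in a given facet;
- (c) $df(y)\ne0$ and $df(y)g(y,a)=0$.

We claim that the set $\Theta=\{t:(z(t),\alpha(t))\in S\}$ is null.

Suppose not. Choose a globally subanalytic set $Z$ of least dimension that contains $z(t)$ for a subset of $\Theta$ of positive measure. We may take $Z$ to be an analytic submanifold. At almost all those times, $\dot z(t)$ is tangent to $Z$. By minimality, the set

$$\{z\in Z:\ \text{there is }a\text{ with }(z,a)\in S\text{ and }F(z,a)\in T_zZ\}$$

has the dimension of $Z$.

On some relatively open part of $Z$ we can therefore select such an $a=a(z)$ analytically. An integral curve of $F(z,a(z))$ in $Z$ contradicts Step 1. This proves the claim.

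*Step 3: equilibria.* At an equilibrium, put $H=D_yg(y,a)$ and

$$\mathcal V(y,a)=\{p:\ pH^jB(y)=0\text{ for all }j\ge0\}.$$

This space is invariant under $H$. It is nonzero exactly when the equilibrium is uncontrollable. If its dimension is at least $2$, it contains an invariant plane.

For $r=1,2$, consider the equations

$$g(y,a)=0,\qquad\Pi H=R\,\Pi,\qquad\Pi B(y)=0.$$

Here $R$ is an $r\times r$ matrix, and $\Pi$ is an $r\times d$ matrix in which $r$ prescribed columns form the identity. There are $d+m+rd$ unknowns and $d+rd+rm$ equations. Affine perturbations vary $g(y,a)$, $H$ and $B(y)$ independently, so transversality applies.

For almost every $P$, there is no solution with $r=2$. The solutions with $r=1$ are isolated, and none has $a$ in a facet. By compactness, there are finitely many uncontrollable equilibria in $K\times\Delta$. Each has $\dim\mathcal V=1$ and $a\in\operatorname{int}\Delta$.

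*Step 4: resting times.* Let $p\ne0$ be a multiplier of an arc. We claim that

$$p(t)\in\mathcal V(y(t),\alpha(t))\quad\text{for almost every }t\text{ with }\dot y(t)=0.\tag{13}$$

We use the fact that a Lipschitz function has zero derivative almost everywhere on each of its level sets.

Where $B$ has rank $m$, the resting control is the smooth function $a(y)=-(B^\top B)^{-1}B^\top g_0$. Put $\psi_j=p\,H(y,a(y))^jB(y)$. Then $\psi_0=0$, and $\dot\psi_j=-\psi_{j+1}$ at almost every resting time. By induction, all the $\psi_j$ vanish at almost all these times. This is (13).

Now suppose that $B$ has rank $\rho<m$. Since $pB=0$, we also have $\rho<d$. At almost every such resting time,

$$g(y,\alpha)=0,\qquad\operatorname{rank}B=\rho,\qquad pB=0,\qquad pHB=0 .$$

Locally these are $d+(d-\rho)(m-\rho)+2\rho$ independent conditions on $(g(y,\alpha),B,H)$. There are $2d+m-1$ unknowns $(y,\alpha,p/|p|)$. The excess of conditions over unknowns is

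$$(d-\rho-1)(m-\rho-1)\ge0 .$$

For almost every $P$, the solutions are therefore countable. So $p/|p|$ has zero derivative at almost all these times, which means that $pH$ is proportional to $p$. Together with $pB=0$, this gives (13).

*Step 5: conclusion.* Consider a singular arc of $(g,c)$, with $c\le1$.

If it had two independent multipliers, its moving times would be null by Step 2, and its resting times would be null by Steps 3 and 4. This is impossible. The same steps show that $\alpha\in\operatorname{int}\Delta$ almost everywhere.

On the set of times with $f(y)=c$, we have $df(y)\dot y=0$ almost everywhere. The arc is at rest at almost all these times. Where $df\neq0$ this follows from Step 2, and elsewhere it follows because $f$ has finitely many critical points in $K$. If this set of times has positive measure, (13) gives $c\in\Sigma(g)$. □

### 5.2 Convergence of the schemes

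**Proof of Theorem 1.1.** The systems excluded in Proposition 5.1 are those for which one of the families of equations has a solution with $\partial_\zeta\Psi$ not onto. They form an $F_\sigma$ set in the $C^\infty$ topology. Condition on the coefficients of degree greater than $N$. It follows that, almost surely, $\Sigma(g)$ is finite and contains all critical levels. This proves item 2.

Fix an interval $I\subset[0,1]$ with rational endpoints. Since $C^1(K)$ is separable, the systems for which all levels of $I$ are noncritical are covered by countably many balls $\mathcal N$ from Theorem 4.1.

For each ball and each $j$, the Borel set $\{G^*_j=\infty\}$ meets every line of direction $V_j$ in a null set, by Proposition 4.1. Condition on the coefficients of degree greater than $\deg V_j$. The remaining ones have a joint density, so this set has probability zero.

By (11), almost surely $G_\delta=O(\delta)$ for every such interval $I$ that avoids $\Sigma(g)$.

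Now $G_\delta$ is the length of $I\cap[u^-_\delta,u^+_\delta]$. Finitely many of these intervals $I$ cover $[0,1]$ up to a set of arbitrarily small length. Hence $u^+_\delta-u^-_\delta\to0$. By Proposition 2.1, item 1 holds and both bounds tend to $u(x)$.

If $u(x)\notin\Sigma(g)$, choose $I$ to be a neighbourhood of $u(x)$ in $[0,1]$. For small $\delta$,

$$u^+_\delta-u^-_\delta=G_\delta=O(\delta).\tag{14}$$

Proposition 2.1 gives item 3. □

**Remark 5.1** The bounds $u_\delta^\pm$ are jointly Borel in $(g,x)$. By Fubini's theorem, almost surely the conclusions of Theorem 1.1 hold at almost every $x$.

Estimate (14) also gives a rate for the finite horizon values. In addition, it covers the nearest neighbour chains of [13] with constant time step, for which $k$ is of order $h$, provided that they are run for a long finite time.

**Corollary 5.1** *In the setting of Theorem 1.1, the following hold almost surely on the event $u(x)\notin\Sigma(g)$.*

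1. *The value $u^T(x)$ of problem (2) on $[0,T]$ satisfies $0\le u(x)-u^T(x)=O(T^{-1/d})$.*
2. *Consider schemes with $k=O(h)$ whose mean step in $\Omega$ is exactly $hg(i,a)$, started within $O(h)$ of $x$. If the maximum in (4) is restricted to $n\le h^{-d-1}$, the discrete value differs from $u(x)$ by $O\big(\sqrt{h\log(1/h)}\big)$.*

**Proof.** Among $\lfloor T\rfloor$ points of $K$, two are at distance $O(T^{-1/d})$. Given a trajectory in $\Omega$ on $[0,T]$, choose two such points at integer times and repeat the part between them forever. This gives $u^-_\delta\le u^T\le u$ with $\delta=O(T^{-1/d})$. Item 1 follows from (14).

In item 2, the errors in (3) are martingale differences of size $O(h)$. Apply Azuma's inequality to each window of at most $3/h$ steps, and take a union bound. Under any policy, with probability at least $1-h$, estimate (5) holds throughout with $\eta=O(\sqrt{h\log(1/h)})$.

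On this event, both arguments of Proposition 2.1 apply with $\delta=O(\eta)$. For the lower bound, the path is closed up as in item 1, with $T=h^{-d}$. The complementary event changes the expected cost by $O(h)$. We conclude by (14). □

## 6 Examples

**Example 6.1** *The order is sharp.* Let $d=m=1$, $A=\{-1,1\}$, $f(y)=y^2/4$ and $x=0$. Let $g$ be any system $C^1$-close to $\dot y=2-y+\alpha$. It has no uncontrollable equilibrium in $K$ and no critical level.

The field $g(\cdot,-1)$ has a zero $y_*$ near $1$. By comparison of trajectories, $u(0)=f(y_*)$.

Take the nodes in $(k/2)\mathbb Z$. Let the chain move with positive probability to each node within $k$ of $i+hg(i,a)$. At every node $i\le y_*+k/(3h)$ of $\Omega$, both actions satisfy $hg(i,a)\ge-k/2$. So the chain moves to a higher node with positive probability.

Under every policy, it therefore almost surely passes $y_*+k/(3h)$ or leaves $\Omega$. For small $k/h$,

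$$u_{h,k}(0)-u(0)\ge f\Big(y_*+\frac{k}{3h}\Big)-f(y_*)\ge\frac{k}{7h}.$$

With $k=h^2$ we get $e_\delta\ge\delta/14$ for small $\delta$, on an open set of systems.

**Example 6.2** *Some systems must be excluded.* Let

$$\dot y_1=\alpha,\qquad\dot y_2=y_1^2,\qquad A=\{-1,1\},\qquad f(y)=|y|^2 .$$

Faster and faster switching keeps both $|y_1|$ and $\int_0^\infty y_1^2\,dt$ arbitrarily small. So $u(0)=0$, and $u^T(0)=0$ for all $T$.

Take any scheme with $k\le h/2$ whose mean step is exactly $hg(i,a)$. Of any two consecutive positions, at least one has $|y_1|\ge h/4$. The mean increment of the second coordinate is $hy_1^2$, and this coordinate is bounded. By optional stopping, the exit time from $\Omega$ has finite mean under every policy.

Hence $u_{h,k}\equiv1$. In particular, convergence of the finite horizon values does not imply convergence of the scheme.

## 7 Conclusion

For almost every analytic control-affine system, and under the hypotheses on $f$ in Theorem 1.1, the undiscounted problem of [5] converges to the continuous minimax problem as $h+k/h\to0$. Outside finitely many cost levels, the choice $h=\sqrt k$ gives the order $\sqrt k$ obtained in [6] for a finite horizon. Two actions suffice in every dimension, and no attractive state or cycle is assumed.

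Three questions remain open here:

- When $u(x)$ is the cost of an uncontrollable equilibrium, we prove convergence but no rate.
- The constants come from compactness and are not explicit.
- We do not treat costs that depend on the action, which [5] allows. A level constraint can then leave a single admissible action, and the corrections of Section 3 are no longer available.
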